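\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\uu}{\mathrm{u}}

\title{A Short Analysis of Dynamic Event-Triggered\\ Distributed Observers on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the node-based and edge-based dynamic event-triggered observers of Liu, Li and Li. The setting is a jointly detectable autonomous linear time-invariant (LTI) system, a connected undirected network, a sufficiently large coupling gain, and an arbitrary finite time-out on transmissions. In this setting they established exponential convergence and positive minimum inter-event times (MIETs) in four theorems. We derive all four from two short arguments. Convergence follows from one inequality on each edge, whose sampling terms cancel exactly against the dynamics of the triggering variables. Positive MIETs follow from the Cauchy--Schwarz inequality, without comparison functions. The observers and triggering rules are unchanged, and the condition on the coupling gain is weaker. A worked example compares the constants.
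\end{abstract}

\noindent\textbf{Key words:} Distributed observers, dynamic event-triggering, exponential convergence, minimum inter-event times.

\section{Introduction}

In distributed state estimation, several agents must each recover the state of a system that none of them may be able to detect alone. Observers that achieve this for LTI systems were developed in \cite{park,wang,kim}, among other works. In the design of Kim, Lee and Shim \cite{kim}, an agent corrects the detectable part of its estimate from its own measurement, and the remaining part by consensus with its neighbors.

Event-triggered communication replaces the continuous exchange of estimates by occasional transmissions. The dynamic mechanisms of Girard \cite{girard} use an internal variable to decide when to transmit. For implementation one wants a positive MIET, which is stronger than the absence of Zeno behavior \cite{survey}. Berneburg and Nowzari \cite{berneburg} obtained positive MIETs for single-integrator consensus, with an internal variable fed by the squared sampled disagreement.

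Liu, Li and Li \cite{liu} equipped an observer of the type in \cite{kim} with node-based and edge-based dynamic mechanisms, each including a time-out. For a jointly detectable system, a connected undirected graph and a large enough coupling gain, they proved exponential convergence \cite[Theorems 1 and 3]{liu} and positive MIETs \cite[Theorems 2 and 4]{liu}. Their two convergence proofs use a three-part Lyapunov function, split the sampled disagreement into detectable and undetectable parts, and then reassemble it. Their two MIET proofs compare a pair of quotients with the solution of a Riccati equation. We know of no other proof of these results.

This paper proves the same four theorems more simply, under the same assumptions and for all parameters allowed in \cite{liu}. The contributions are as follows.
\begin{enumerate}
\item[1)] The convergence proof keeps the sampled disagreement whole and gives the internal variables a different weight. One inequality per edge then produces an exact cancellation, and no Lyapunov matrix is needed. As a by-product, the sufficient coupling gain is reduced, by more than half in the node-based case.
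\item[2)] The MIET proof bounds the triggering function directly. Within a short time $t$ after an event, the internal variable stores almost all of the energy supplied to it, whereas the squared sampling error is only $O(t)$ times that energy.
\item[3)] Each argument is given once and covers both mechanisms.
\end{enumerate}

Section \ref{sec:pre} fixes the setting. Section \ref{sec:main} states the observers and proves the two theorems. Section \ref{sec:ex} evaluates the constants in an example, and Section \ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Notation and Graph Theory}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The network is an undirected graph $\mathcal G$ on $\{1,\dots,N\}$, $N\ge2$, without self-loops. Its edge set $\mathcal E$ contains both orientations $(i,j)$ and $(j,i)$ of each link, with weights $a_{ij}=a_{ji}>0$. The symbol $\sum_{\mathcal E}$ denotes a sum over these ordered pairs. Agent $i$ has neighbor set $\mathcal N_i$, of size $N_i$. The Laplacian is $\mathcal L$, with diagonal entries $l_{ii}=\sum_{j\in\mathcal N_i}a_{ij}$.

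\subsection{Problem Formulation}

The system and the measurement of agent $i$ are
\begin{equation}\label{plant}
\dot x=Ax,\qquad y_i=H_ix,\qquad x\in\mathbb R^n .
\end{equation}
Let $H$ be the matrix obtained by stacking the $H_i$. Throughout, $\mathcal G$ is connected and $(A,H)$ is detectable. Agent $i$ computes an estimate $\hat x_i$. The goal is to show that the errors $\eta_i\triangleq\hat x_i-x$ decay exponentially and that the inter-event times are bounded away from zero.

\subsection{Detectability Decomposition}

Let $\mathcal U_i$ be the undetectable subspace of $(A,H_i)$. It is the intersection of $\bigcap_{k\ge0}\ker(H_iA^k)$ with the spectral subspace of $A$ for the closed right half-plane. Thus $\mathcal U_i$ is $A$-invariant and lies in $\ker H_i$, and detectability of $(A,H)$ means that $\bigcap_i\mathcal U_i=\{0\}$.

Let the columns of $U_i$ and $D_i$ be orthonormal bases of $\mathcal U_i$ and $\mathcal U_i^\perp$. Put $A_{i\uu}=U_i^\T AU_i$, $A_{i\dd}=D_i^\T AD_i$ and $H_{i\dd}=H_iD_i$. Then
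\begin{equation}\label{decomp}
D_i^\T A=A_{i\dd}D_i^\T,\qquad H_i=H_{i\dd}D_i^\T,
\end{equation}
and $(A_{i\dd},H_{i\dd})$ is detectable. Set $U=\mathrm{diag}\{U_i\}$, $A_\uu=\mathrm{diag}\{A_{i\uu}\}$ and
\[
\lambda\triangleq\lambda_{\min}\big(U^\T(\mathcal L\otimes I_n)U\big).
\]
(If every $\mathcal U_i$ is trivial, take $\lambda=1$ and $\|A_\uu+A_\uu^\T\|=0$.) The next fact is from \cite{kim}; we include its proof.

\begin{lemma}\label{lem}
We have $\lambda>0$, and $\frac12\sum_{\mathcal E}a_{ij}\|u_i-u_j\|^2\ge\lambda\sum_i\|u_i\|^2$ whenever $u_i\in\mathcal U_i$ for all $i$.
\end{lemma}

\begin{proof}
The left side is the quadratic form of $U^\T(\mathcal L\otimes I_n)U$ in the coordinates $U_i^\T u_i$. If it vanishes, connectivity makes all $u_i$ equal, and their common value lies in $\bigcap_i\mathcal U_i=\{0\}$.
\end{proof}

\section{Node-based and Edge-based Event-Triggered Distributed Observers}\label{sec:main}

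\subsection{Observer Design}

We state the two designs of \cite{liu} together. A \emph{channel} $\nu=(i,S)$ consists of a sender $i$ and a set $S$ of receivers. In the node-based design, agent $i$ has the single channel $(i,\mathcal N_i)$. In the edge-based design, it has one channel $(i,\{j\})$ for each $j\in\mathcal N_i$. Define
\[
b_\nu=4\sum_{j\in S}a_{ij},\qquad \omega_\nu=\frac{|S|}{N_i}.
\]
Thus $(b_\nu,\omega_\nu)$ equals $(4l_{ii},1)$ in the first design and $(4a_{ij},1/N_i)$ in the second. In a formula involving $\nu$, the index $i$ always denotes its sender.

Channel $\nu$ transmits at instants $t_0^\nu=0,t_1^\nu,\dots$. For $t\in[t_k^\nu,t_{k+1}^\nu)$ and $j\in S$, the propagated sample and the sampling error are
\[
\bar x_{ij}(t)=\ee^{A(t-t_k^\nu)}\hat x_i(t_k^\nu),\qquad \tilde x_\nu=\bar x_{ij}-\hat x_i .
\]
Abbreviate
\[
z_{ij}=\bar x_{ij}-\bar x_{ji},\qquad q_i=\sum_{j\in\mathcal N_i}a_{ij}\|z_{ij}\|^2,\qquad r_i=H_i\hat x_i-y_i .
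\]
The local observer is
\begin{equation}\label{obs}
\dot{\hat x}_i=A\hat x_i-w_i,\qquad w_i=L_ir_i+cM_i\sum_{j\in\mathcal N_i}a_{ij}z_{ij}.
\end{equation}
Here $M_i=U_iU_i^\T$ is the orthogonal projector onto $\mathcal U_i$, and $L_i=D_iL_{i\dd}$ with $A_{i\dd}-L_{i\dd}H_{i\dd}$ Hurwitz. In particular, $M_iL_i=0$. Of the coupling gain $c$ we require only that
\begin{equation}\label{gain}
\sigma\triangleq\tfrac12\big(c\lambda-\|A_\uu+A_\uu^\T\|\big)>0 .
\end{equation}
The triggering mechanism is
\begin{align}
t_{k+1}^\nu&=\inf\{t>t_k^\nu\mid f_\nu(t)\ge0\ \text{ or }\ t-t_k^\nu\ge\bar\tau_\nu\},\label{rule}\\
f_\nu&=b_\nu\|M_i\tilde x_\nu\|^2-\beta\omega_\nu q_i-\kappa_\nu\rho_\nu,\label{f}\\
\dot\rho_\nu&=-\delta_\nu\rho_\nu-b_\nu\|M_i\tilde x_\nu\|^2+\beta\omega_\nu q_i+\gamma_\nu\|r_i\|^2,\label{rho}
\end{align}
where $\beta\in(0,1)$ and $\bar\tau_\nu,\kappa_\nu,\delta_\nu,\gamma_\nu,\rho_\nu(0)\in(0,\infty)$ are arbitrary. The edge-based rule of \cite{liu} has $f_\nu(t)>0$ in \eqref{rule}. Everything below holds for either convention.

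Between events $f_\nu\le0$, so $\dot\rho_\nu\ge-(\delta_\nu+\kappa_\nu)\rho_\nu$. As in \cite{girard}, it follows that
\begin{equation}\label{pos}
\rho_\nu(t)\ge\ee^{-(\delta_\nu+\kappa_\nu)t}\rho_\nu(0)>0 .
\end{equation}
The solution is constructed from one event to the next by solving linear differential equations, with $\hat x_i$ and $\rho_\nu$ continuous at events. One transmission may cause others at the same instant. Each channel fires at most once at that instant, because $f_\nu\le-\kappa_\nu\rho_\nu<0$ when $\tilde x_\nu=0$. Hence the solution exists for all $t\ge0$ unless events accumulate. Theorem \ref{thm:miet}, whose proof does not use Theorem \ref{thm:conv}, excludes accumulation.

\begin{remark}\label{rem:same}
Since $\|M_i\tilde x_\nu\|=\|U_i^\T\tilde x_\nu\|$, equations \eqref{obs} and \eqref{rule}--\eqref{rho} are exactly the observers and mechanisms of \cite{liu}. The node-based and edge-based gain conditions there are, respectively,
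\begin{equation}\label{old}
c\lambda\ge2\big(2+\|A_\uu+A_\uu^\T\|\big),\qquad
c\lambda\ge\frac{2+\|A_\uu+A_\uu^\T\|}{1-2\epsilon}\quad\big(0<\epsilon<\tfrac12\big).
\end{equation}
Each implies \eqref{gain} with $\sigma\ge1$. The two theorems below therefore contain Theorems 1--4 of \cite{liu}.
\end{remark}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:conv}
Let $\mathcal G$ be undirected and connected, let $(A,H)$ be detectable, and let $c$ satisfy \eqref{gain}. Apply the observer \eqref{obs} to the system \eqref{plant}, with the node-based or edge-based mechanism \eqref{rule}--\eqref{rho}. Then every $\eta_i$ tends to zero exponentially.

More precisely, let $0<\xi\le\min\{\sigma,\min_\nu\delta_\nu\}$ be such that all eigenvalues of all the matrices $A_{i\dd}-L_{i\dd}H_{i\dd}$ have real part less than $-\xi/2$. Then $\|\eta_i(t)\|^2$ and $\rho_\nu(t)$ are at most
\[
C\ee^{-\xi t}\Big(\sum_j\|\eta_j(0)\|^2+\sum_{\nu'}\rho_{\nu'}(0)\Big),
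\]
where $C$ does not depend on the initial conditions.
\end{theorem}

\begin{proof}
Choose $\alpha>\xi$ such that these eigenvalues have real part less than $-\alpha/2$. We write $O(\ee^{-\alpha t})$ for any term bounded by a fixed multiple of $\ee^{-\alpha t}\sum_j\|\eta_j(0)\|^2$. Define
\[
u_i=M_i\eta_i,\qquad d_i=D_i^\T\eta_i,\qquad e_{ij}=M_i(\bar x_{ij}-\hat x_i),\qquad g_{ij}=D_iD_i^\T(\bar x_{ij}-x).
\]
Then $\eta_i=u_i+D_id_i$ and $\bar x_{ij}-x=u_i+e_{ij}+g_{ij}$.

\emph{The detectable terms decay on their own.} From $\dot\eta_i=A\eta_i-w_i$ and \eqref{decomp},
\[
r_i=H_{i\dd}d_i,\qquad \dot d_i=(A_{i\dd}-L_{i\dd}H_{i\dd})d_i,\qquad g_{ij}(t)=D_i\ee^{A_{i\dd}(t-t_k^\nu)}d_i(t_k^\nu),
\]
where $t_k^\nu$ is the latest transmission from $i$ to $j$. Since $0\le t-t_k^\nu\le\bar\tau_\nu$, the quantities $\|d_i\|^2$, $\|r_i\|^2$ and $\|g_{ij}\|^2$ are all $O(\ee^{-\alpha t})$.

\emph{One inequality on each edge.} Put $v_{ij}=u_i-u_j$, so that $z_{ij}-v_{ij}=e_{ij}-e_{ji}+(g_{ij}-g_{ji})$. Convexity of $\|\cdot\|^2$, with weights $\beta/2$, $\beta/2$ and $1-\beta$, gives
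\begin{align}
-2v_{ij}^\T z_{ij}&=-\|v_{ij}\|^2-\|z_{ij}\|^2+\|z_{ij}-v_{ij}\|^2\nonumber\\
&\le-\|v_{ij}\|^2-\|z_{ij}\|^2+\frac2\beta\big(\|e_{ij}\|^2+\|e_{ji}\|^2\big)+\frac{\|g_{ij}-g_{ji}\|^2}{1-\beta}.\label{edge}
\end{align}

\emph{Cancellation.} Let $\|u\|^2=\sum_i\|u_i\|^2$ and $\Delta=\sum_{\mathcal E}a_{ij}\big(4\|e_{ij}\|^2-\beta\|z_{ij}\|^2\big)$. Since $u_i^\T L_i=0$ and $a_{ji}z_{ji}=-a_{ij}z_{ij}$, between events we have
\[
\frac{\dd}{\dd t}\|u\|^2=2\sum_iu_i^\T A(u_i+D_id_i)-c\sum_{\mathcal E}a_{ij}v_{ij}^\T z_{ij}.
\]
By Young's inequality, the first term is at most $(\|A_\uu+A_\uu^\T\|+\sigma)\|u\|^2+O(\ee^{-\alpha t})$. By \eqref{edge} and Lemma \ref{lem}, the second is at most $-c\lambda\|u\|^2+\frac{c}{2\beta}\Delta+O(\ee^{-\alpha t})$. With \eqref{gain}, this yields
\begin{equation}\label{du}
\frac{\dd}{\dd t}\|u\|^2\le-\sigma\|u\|^2+\frac{c}{2\beta}\Delta+O(\ee^{-\alpha t}).
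\end{equation}
The receiver sets of agent $i$ partition $\mathcal N_i$, and their weights $\omega_\nu$ sum to one. Summing \eqref{rho} over all channels therefore gives
\begin{equation}\label{drho}
\sum_\nu\dot\rho_\nu=-\sum_\nu\delta_\nu\rho_\nu-\Delta+O(\ee^{-\alpha t}).
\end{equation}
By \eqref{du} and \eqref{drho}, the continuous function
\[
V=\|u\|^2+\frac{c}{2\beta}\sum_\nu\rho_\nu
\]
satisfies $\dot V\le-\xi V+O(\ee^{-\alpha t})$ between events. Since $\alpha>\xi$, integration shows that $\ee^{\xi t}V(t)-V(0)$ is at most a fixed multiple of $\sum_j\|\eta_j(0)\|^2$. The claim follows from \eqref{pos} and $\|\eta_i\|^2=\|u_i\|^2+\|d_i\|^2$.
\end{proof}

\begin{remark}
Adding the internal variables to a Lyapunov function is Girard's idea \cite{girard}. The polarization identity in \eqref{edge}, and the use of the time-out to control the sampled detectable error, both appear in \cite{liu}. There the identity is applied to the undetectable part of $z_{ij}$ only, and $\rho_\nu$ has weight $c/2$. Further estimates are then needed to remove the detectable part and to restore it. Here the identity is applied to $z_{ij}$ itself, and the weight $c/(2\beta)$ makes those estimates unnecessary.

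The decay rate of \cite{liu} is retained. It satisfies $\xi\le\min\{1,\min_\nu\delta_\nu\}$ and $\xi<1/\|P\|$, where $F^\T P+PF=-I$ and $F=\mathrm{diag}\{A_{i\dd}-L_{i\dd}H_{i\dd}\}$. The eigenvalues of $F$ have real part at most $-1/(2\|P\|)$, so under \eqref{old} this $\xi$ is admissible in Theorem \ref{thm:conv}.
\end{remark}

\subsection{Inter-Event Time Analysis}

Define
\[
\mu=\|A+A^\T\|,\qquad K_\nu=\max\Big\{\frac{\|L_i\|^2}{\gamma_\nu},\ \frac{c^2l_{ii}}{\beta\omega_\nu}\Big\}.
\]
Let $\tau_\nu^*$ be the positive solution of
\begin{equation}\label{tau}
b_\nu K_\nu\,\tau\Big(1+\frac{\kappa_\nu\tau}{2}\Big)\ee^{(\mu+\delta_\nu)\tau}=\kappa_\nu .
\end{equation}
It exists and is unique because the left side increases strictly from $0$ to $\infty$.

\begin{theorem}\label{thm:miet}
In the setting of Theorem \ref{thm:conv}, for every initial condition, every channel $\nu$ and every $k\ge0$,
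\[
t_{k+1}^\nu-t_k^\nu\ge\min\{\tau_\nu^*,\bar\tau_\nu\}>0 .
\]
In particular, events do not accumulate and the solution exists for all $t\ge0$.
\end{theorem}

\begin{proof}
Fix $\nu$ and $k$, drop the subscript $\nu$, and shift time so that $t_k^\nu=0$. Let $s=\beta\omega q_i+\gamma\|r_i\|^2$ be the nonnegative supply in \eqref{rho}. The two terms of $w_i$ are orthogonal, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{w}
\|w_i\|^2\le\|L_i\|^2\|r_i\|^2+c^2l_{ii}q_i\le Ks .
\end{equation}

Take any $t\ge0$ up to the next transmission on this channel, with $\tilde x$ evaluated before its reset, and put $E=\int_0^ts(\theta)\,\dd\theta$. On $[0,t]$ we have $\dot{\tilde x}=A\tilde x+w_i$ and $\tilde x(0)=0$. Also $\|\ee^{A\theta}\|^2\le\ee^{\mu\theta}$ for $\theta\ge0$. By the Cauchy--Schwarz inequality and \eqref{w},
\begin{equation}\label{cs}
\|\tilde x(\theta)\|^2=\Big\|\int_0^\theta\ee^{A(\theta-\zeta)}w_i(\zeta)\,\dd\zeta\Big\|^2\le K\theta\,\ee^{\mu t}E,\qquad0\le\theta\le t .
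\end{equation}
Integrating $\dot\rho\ge-\delta\rho+s-b\|\tilde x\|^2$ and using \eqref{cs}, we obtain
\[
\rho(t)\ge\ee^{-\delta t}\big(\rho(0)+E\big)-\tfrac12bKt^2\ee^{\mu t}E .
\]
Consequently,
\[
f(t)\le b\|\tilde x(t)\|^2-\kappa\rho(t)\le-\kappa\ee^{-\delta t}\rho(0)+\Big[bKt\Big(1+\frac{\kappa t}{2}\Big)\ee^{\mu t}-\kappa\ee^{-\delta t}\Big]E .
\]
For $t\le\tau^*$ the bracket is nonpositive by \eqref{tau}, and $\rho(0)>0$ by \eqref{pos}. The majorant $b\|\tilde x\|^2-\kappa\rho$ of $f$ is therefore strictly negative, and it does not jump when other channels transmit. Hence only the time-out can cause a transmission before $\tau^*$.
\end{proof}

\begin{remark}\label{rem:const}
Estimates such as \eqref{cs} are standard in sampled-data control; see, e.g., \cite{fridman}. The point here is that the same energy $E$ is stored in $\rho$.

The number $\tau^*_\nu$ can be smaller than the explicit bound obtained within the proofs of \cite{liu}. That bound is not needed for the theorem, but it too can be recovered from \eqref{w}. For the quotient $\psi=\|\tilde x\|^2/\rho$ used in \cite{liu},
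\[
\dot\psi\le(\mu+\delta)\psi+b\psi^2+2\sqrt{K\psi s/\rho}-\psi s/\rho\le K+(\mu+\delta)\psi+b\psi^2 .
\]
Since $f\le(b\psi-\kappa)\rho$, Theorem \ref{thm:miet} also holds with $\tau^*$ replaced by
\[
\int_0^{\kappa/b}\frac{\dd\theta}{K+(\mu+\delta)\theta+b\theta^2}.
\]
For $M_i\ne0$ this is the bound of \cite{liu}, with the maximum defining $K$ in place of a sum. For $M_i=0$ only time-outs occur.
\end{remark}

\section{Numerical Example}\label{sec:ex}

We evaluate the constants for the three-inertia system used in \cite{kim,liu}:
\[
\ddot\varphi=-R\varphi,\qquad R=\begin{bmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix},\qquad x=(\varphi_1,\dot\varphi_1,\varphi_2,\dot\varphi_2,\varphi_3,\dot\varphi_3)^\T .
\]
Agents $1,\dots,4$ measure $\varphi_2$, $\varphi_1-\varphi_2$, $\varphi_2-\varphi_3$ and $\varphi_1-\varphi_3$. They communicate over the cycle $1$--$2$--$4$--$3$--$1$, which we take with unit weights.

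The matrix $R$ has eigenvalues $0,1,3$, with eigenvectors $(1,1,1)$, $(1,0,-1)$, $(1,-2,1)$. These modes are undetectable for the sets of agents $\{2,3,4\}$, $\{1\}$ and $\{4\}$, respectively. The corresponding principal submatrices of $\mathcal L$ give $\lambda=2-\sqrt2$, and we have $\|A_\uu+A_\uu^\T\|=\mu=2$. Condition \eqref{gain} thus reads $c>2+\sqrt2\approx3.41$ for both designs. The conditions \eqref{old} require $c\ge4(2+\sqrt2)\approx13.66$ in the node-based case and $c>2(2+\sqrt2)\approx6.83$ in the edge-based case.

For the inter-event times, consider agent 4 in the node-based design with the parameters of \cite[Example 3]{liu}: $c=10.3$, $\beta=0.9$, $\kappa=30$, $\delta=6$, $\gamma=10$, and both local observer poles at $-1$. Then $\|L_4\|^2=2$, $b=8$ and $K\approx235.8$. Equation \eqref{tau} gives $\tau^*\approx0.0122$\,s. Remark \ref{rem:const} gives approximately $0.0133$\,s, the value reported in \cite{liu}.

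\section{Conclusion}\label{sec:con}

For jointly detectable LTI systems on connected undirected graphs, the four theorems of \cite{liu} reduce to the edge inequality \eqref{edge} and the energy estimate \eqref{cs}. They remain valid under the weaker gain condition \eqref{gain}. The convergence proof uses the symmetry of the weights and the finite time-outs, so it does not cover directed graphs or mechanisms without a time-out.

\end{document}
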